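\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Dirac combs and random truncations]{Dirac combs and random truncations of Fourier matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U$ be a unitary matrix of size $n$ whose entries all have modulus $n^{-1/2}$. Keep each row with probability $s$ and each column with probability $t$, independently, where $s,t$ are fixed and $s+t<1$. We describe the upper large deviations of the norm of the truncated matrix, at speed $\sqrt n$, by a variational problem. We solve this problem in an explicit range of levels for Fourier matrices whose order has suitable divisors. The norm equals one exactly when the uncertainty principle fails on the selected rows and columns. For the Fourier matrix of any finite abelian group, we prove that the probability of this event is the expected number of selected Dirac combs, up to an error at most
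\[\exp\Big(-\big(4/\sqrt3-o(1)\big)\sqrt{n\log s\,\log t}\Big).\]
The constant $4/\sqrt3$ cannot be improved in general. When $n$ is a power of two the combs dominate, and the probability for the discrete Fourier transform is equivalent to $n\sum_{d\mid n}s^dt^{n/d}$.
\end{abstract}

\section{Introduction}

Let $U$ be the discrete Fourier transform (DFT) matrix of size $n$. Form a random submatrix $\mathcal U^{s,t}$ by keeping each row with probability $s$ and each column with probability $t$, independently. Farrell \cite{Far} proved that the singular values of $\mathcal U^{s,t}$ have the same limiting distribution as for a Haar distributed $U$, and Anderson and Farrell \cite{AF} explained this through free probability. Beffara, Donati-Martin and Rouault \cite{BDR} then showed that the squared Frobenius norm, seen as a process in $(s,t)$, has the same annealed fluctuations in both models. In these results the truncation erases the structure of $U$. We ask how likely it is that this structure survives, and in what form.

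The relevant statistic is the operator norm. We have $\|\mathcal U^{s,t}\|=1$ if and only if some nonzero vector is supported on the selected columns and has its Fourier transform supported on the selected rows. We then say that the uncertainty principle \emph{fails}. The classical examples are the Dirac combs of Donoho and Stark \cite{DS}: the indicator of a subgroup of order $n/d$ has a transform supported on $d$ points. That failure is unlikely for random supports is one of the starting points of compressed sensing \cite{CRT}; see \cite{CZ} for recent work on random supports.

Cand\`es and Romberg \cite{CR} obtained a polynomially small failure probability for sets of size up to the order $n/\sqrt{\log n}$. Tropp \cite{Tropp} reached sets of linear size. He proved that for every $\eps>0$, and for densities below some small $c(\eps)$, the squared norm exceeds $1/2$ with probability at most $\exp(-n^{1/2-\eps})$. He also observed that combs forbid an exponent larger than $1/2$. This is the closest earlier result that we know.

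Here we obtain the exact asymptotics of the failure probability. For all fixed $s,t$ with $s+t<1$, and for $n\to\infty$ along the powers of two,
\begin{equation}\label{intro}
\P\big(\|\mathcal U^{s,t}\|=1\big)=\big(1+O(e^{-c\sqrt n})\big)\;n\sum_{d\mid n}s^d\,t^{n/d}\,.
\end{equation}
Moreover, conditionally on failure, the selected sets contain exactly one comb with probability tending to one. For instance, the probability is equivalent to $ns^{2\sqrt n}$ when $s=t$ and $n=4^m$. The condition $s+t<1$ cannot be relaxed to any larger bound, since for $s+t>1$ failure is typical by counting dimensions. Formula \eqref{intro} is a special case of a statement on all finite abelian groups, which includes the Walsh--Hadamard matrices. It is an analogue of the theorem that a biased Bernoulli matrix is singular mostly because of a zero row or column \cite{JSS}.

We deduce \eqref{intro} from a large deviation theorem for $\|\mathcal U^{s,t}\|$ at speed $\sqrt n$, valid for every unitary matrix with entries of modulus $n^{-1/2}$. It covers all levels above the edge of the limiting spectrum, and it expresses the rate as the least entropy needed to bias $O(\sqrt n)$ rows and columns so as to create an outlier. For Fourier matrices whose order has suitable divisors, we compute the rate on a range of levels. This range is the whole interval between the edge and $1$ when $s,t\geq0.28$, or when $\max(s,t)\ge1/2$. For Haar matrices the same deviations are exponentially unlikely in $n$, so the two models separate at this level of precision. As an ingredient we prove that typically there is no outlier, a question raised in \cite{Far,Kun}. We claim no priority for that qualitative statement.

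Several ideas are borrowed. We represent a conditioned law by a predictable bias, as in \cite{DE}. The variational problem is of the mean-field type of \cite{CD,El}, and deviations of an extreme eigenvalue caused by few variables appear in \cite{Aug}. The centered product of two projections was proposed for this model in \cite{Kun}. We treat outliers as in \cite{BGN}, and we use Maurey's sampling method as in \cite{RV}. Our rigidity lemma for combs combines the translation argument of \cite{AB} with an energy argument in the spirit of \cite{Fou}; exact supports are studied in \cite{Mes}.

Section 2 fixes the notation and Section 3 states the results. The proofs occupy Section 4. Section 5 describes what is left open.

\section{Notation}

\subsection{The main statistics}
We call an $n\times n$ unitary matrix $U$ \emph{flat} if $|U_{ij}|=n^{-1/2}$ for all $i,j$. Limits are taken along an arbitrary sequence of flat matrices with $n\to\infty$. Throughout, $s,t>0$ are fixed and $s+t<1$. The letter $C$ without index denotes a constant independent of $n$. ``With high probability'' means with probability tending to one.

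We use the coupling of \cite{BDR}. Let $R_1,\dots,R_n,C_1,\dots,C_n$ be independent and uniform on $[0,1]$, and put
\[\cA=\{i:R_i\le s\},\qquad \cB=\{j:C_j\le t\}.\]
For a set $A$ of rows and a set $B$ of columns, $U_{A,B}$ is the corresponding submatrix, so that $\mathcal U^{s,t}=U_{\cA,\cB}$. We identify a vector with the diagonal matrix that it defines. Let $\lambda_k(A,B)$ be the $k$-th largest eigenvalue of $\one_AU\one_BU^*\one_A$, and write $\lambda_k=\lambda_k(\cA,\cB)$. The quantity $\lambda_k(A,B)$ is nondecreasing in $A$ and $B$. It equals $1$ if and only if the vectors $f$ supported in $B$, with $Uf$ supported in $A$, form a space of dimension at least $k$.

To parametrize the levels, set
\[\theta_0=\sqrt{st(1-s)(1-t)},\qquad \theta_1=(1-s)(1-t),\]
so that $st<\theta_0<\theta_1$. Define
\[\psi(\theta)=s+t-2st+\theta+\frac{\theta_0^2}{\theta}\quad\text{for }\theta\ge\theta_0,\qquad \psi(\theta)=\psi(\theta_0)\quad\text{for }\theta\le\theta_0 .\]
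The function $\psi$ is $1$-Lipschitz and is strictly increasing on $[\theta_0,\infty)$. We have $\psi(\theta_1)=1$, and
\[x_+:=\psi(\theta_0)=\big(\sqrt{s(1-t)}+\sqrt{t(1-s)}\big)^2\]
is the upper edge of the limiting spectrum.

\subsection{Profiles and rate functions}
For $0\le a\le1-s$ let
\[h_s(a)=(s+a)\log\frac{s+a}{s}+(1-s-a)\log\frac{1-s-a}{1-s}\,.\]
Pinsker's inequality gives $h_s(a)\ge2a^2$. We write
\[\alpha=h_s(1-s)=\log(1/s),\qquad \beta=h_t(1-t)=\log(1/t).\]
A \emph{profile} is a pair $(a,b)\in[0,1-s]^n\times[0,1-t]^n$. Its entropy is
\[\Ent(a,b)=\sum_ih_s(a_i)+\sum_jh_t(b_j),\]
and $\mu_k(a,b)$ denotes the $k$-th largest eigenvalue of $a^{1/2}UbU^*a^{1/2}$. For $0<\theta\le\theta_1$ we define
\begin{align*}
\Phi_n(\theta)&=n^{-1/2}\min\{\Ent(a,b):\mu_1(a,b)\ge\theta\},\\
I(\theta)&=2\sup_{r\ge2}\sqrt{\gamma_r(s)\gamma_r(t)\,\theta^r},\qquad\text{where }\gamma_r(s)=\inf_{0<a\le1-s}\frac{h_s(a)}{a^r},\\
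J(\theta)&=2\min\big\{\sqrt{h_s(a)h_t(b)}:\ 0<a\le1-s,\ 0<b\le1-t,\ ab=\theta\big\}.
\end{align*}
Only $\Phi_n$ depends on $U$. The function $I$ is positive, nondecreasing and lower semicontinuous, hence left continuous. Clearly $I\le J$. As $r\to\infty$, $\gamma_r(s)(1-s)^r$ increases to $\alpha$, so that
\[I(\theta_1)=J(\theta_1)=2\sqrt{\alpha\beta}.\]
Finally we put $\theta_*=(1-2s)_+(1-2t)_+$, which is smaller than $\theta_1$.

\subsection{Combs}
The \emph{Fourier matrix} of an abelian group $G$ of order $n$ has entries $n^{-1/2}\overline{\chi(x)}$. Its rows are indexed by $\chi\in\widehat G$ and its columns by $x\in G$. The DFT corresponds to $G=\mathbb Z/n\mathbb Z$.

A \emph{comb} is a pair $(Y,X)$, where $X$ is a coset of a subgroup $H$ of $G$ and $Y$ is a coset of the annihilator $H^\perp$. For $\chi\in Y$, the vector $\chi\one_X$ has support $X$ and its transform has support $Y$. Each subgroup gives $n$ combs. Let $\cN$ be the number of combs with $Y\subset\cA$ and $X\subset\cB$. Then
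\[\E\,\cN=n\sum_{H\le G}s^{n/|H|}\,t^{|H|}.\]

\section{Large deviations}

\subsection{Flat matrices}
We begin with the variational description.

\begin{thm}\label{var}
Let $U$ be flat and let $\theta_0<\theta\le\theta_1$.
\begin{enumerate}
\item For all $0<\theta'<\theta$ and $K>0$,
\[-n^{-1/2}\log\P\big(\lambda_1\ge\psi(\theta)\big)\ge\min\big(\Phi_n(\theta'),K\big)-o(1).\]
\item If $\theta<\theta''\le\theta_1$ and $\Phi_n(\theta'')$ stays bounded, then
\[-n^{-1/2}\log\P\big(\lambda_1\ge\psi(\theta)\big)\le\Phi_n(\theta'')+o(1).\]
\end{enumerate}
\end{thm}

The next bounds do not depend on the matrix.

\begin{thm}\label{univ}
Let $U$ be flat. For $\theta_0<\theta\le\theta_1$ and for fixed $k\geq1$,
\begin{align*}
\P\big(\lambda_1\ge\psi(\theta)\big)&\le\exp\big(-(I(\theta)-o(1))\sqrt n\big),\\
\P(\lambda_k=1)&\le\exp\big(-(2\sqrt{k\alpha\beta}-o(1))\sqrt n\big).
\end{align*}
\end{thm}

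\subsection{Fourier matrices}

\begin{thm}\label{rate}
Let $\theta_0<\theta\le\theta_1$, and let $(a,b)$ attain the minimum in $J(\theta)$.
\begin{enumerate}
\item If $U$ is a Fourier matrix and $n$ has a divisor $d\sim\sqrt{n\,h_t(b)/h_s(a)}$, then
\[\P\big(\lambda_1\ge\psi(\theta)\big)\ge\exp\big(-(J(\theta)+o(1))\sqrt n\big).\]
\item If $\theta\ge\theta_*$, then $I(\theta)=J(\theta)$. Hence, under the assumption of (1),
\[\lim n^{-1/2}\log\P\big(\lambda_1\ge\psi(\theta)\big)=-J(\theta).\]
\item If $U$ is the DFT and $\theta<\theta_1$, then $-\log\P(\lambda_1\ge\psi(\theta))$ is of exact order $\sqrt n$, with no assumption on $n$.
\end{enumerate}
\end{thm}

The divisor condition holds for all $s,t,\theta$ along $n=6^m$. The restriction $\theta\ge\theta_*$ is void when $\max(s,t)\ge1/2$, and when $s,t\ge(5-\sqrt5)/10=0.276\ldots$ For example, let $(5-\sqrt5)/10\le s=t<1/2$ and let $n$ run through the squares. Then, for $\sqrt{s(1-s)}<a\le1-s$,
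\[\P\Big(\|\mathcal U^{s,s}\|\ge a+\frac{s(1-s)}a\Big)=\exp\big(-(2h_s(a)+o(1))\sqrt n\big).\]
Note that the rate does not tend to zero at the edge.

At the level $1$ we can go beyond logarithmic asymptotics. This is our main result.

\begin{thm}\label{exact}
Let $U$ be the Fourier matrix of an abelian group of order $n$.
\begin{enumerate}
\item For every $\eps>0$ and all large $n$,
\[\Big|\,\P(\lambda_1=1)-n\sum_{H\le G}s^{n/|H|}t^{|H|}\,\Big|\le\exp\Big(-\Big(\frac4{\sqrt3}-\eps\Big)\sqrt{\alpha\beta n}\Big).\]
\item Assume that, for a fixed $\rho<\sqrt3$, $n$ has a divisor $d$ such that
\[\rho^{-1}\le d\big/\sqrt{n\beta/\alpha}\le\rho.\]
This holds along the powers of two. Then, for some $c>0$,
\[\P(\lambda_1=1)=\big(1+O(e^{-c\sqrt n})\big)\,\E\,\cN,\qquad \P(\cN=1\mid\lambda_1=1)=1-O(e^{-c\sqrt n}).\]
\item If $s=t$ and $n=3^{2m+1}$, the constant $4/\sqrt3$ in (1) cannot be increased.
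\end{enumerate}
\end{thm}

\begin{rem}
For $s<t$, the smallest eigenvalue of $U_{\cA,\cB}U_{\cA,\cB}^*$ is $1-\lambda_1(\cA,\cB^c)$. Replacing $t$ by $1-t$, our theorems therefore also describe the lower edge. In particular, for the DFT with $n=2^m$, the rows of $\mathcal U^{s,t}$ are linearly dependent with probability equivalent to $n\sum_{d\mid n}s^d(1-t)^{n/d}$.
\end{rem}

\subsection{Haar matrices}
For comparison, let $U$ be Haar distributed on $\mathbb U(n)$ and let $x>x_+$. The norm of a deterministic truncation converges to the edge \cite{Col} and is a $1$-Lipschitz function of $U$. Concentration of the Haar measure and of $|\cA|,|\cB|$ then gives $\P(\lambda_1\ge x)\le e^{-cn}$ for large $n$.

\section{Proofs by change of measure}

We will show that conditioning on an event of probability $e^{-O(\sqrt n)}$ can raise the norm only through $O(\sqrt n)$ added rows and columns. We therefore first study the effect of such additions, uniformly in their choice.

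\subsection{Preliminaries}
We work in $\mathbb C^{2n}$, whose coordinates form two \emph{sides}, the rows and the columns. Let
\[M=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad Z=\diag\Big(\frac{\one_\cA-s}{\sqrt{s(1-s)}}\,,\frac{\one_\cB-t}{\sqrt{t(1-t)}}\Big).\]
The diagonal entries $\zeta_i$ of $Z$ are independent, bounded and centered, with variance one.

\begin{lem}\label{moment}
Let $n$ be large, and let $k,r,L$ be positive integers at most $\log^4n$. Let $f,g$ be vectors, each supported on one side, with $\|f\|_\infty,\|g\|_\infty\le Ln^{-1/2}$. Then $F=\langle f,Z(MZ)^{k-1}g\rangle$ satisfies
\[(\E|F|^{2r})^{1/2r}\le\sqrt{6r}\,\|f\|_4\|g\|_4+n^{-1/2}.\]
\end{lem}

\begin{proof}
We have
\[F=\sum_{i_1,\dots,i_k}\overline{f_{i_1}}\,\zeta_{i_1}M_{i_1i_2}\zeta_{i_2}\cdots M_{i_{k-1}i_k}\zeta_{i_k}\,g_{i_k},\]
and $\overline F$ has the same form with $f$ and $g$ exchanged. We represent each of the $2r$ factors of $|F|^{2r}$ by an oriented \emph{string} of $k$ \emph{sites}. Consecutive sites are joined by an edge, which carries an entry of $M$. Each end of a string has a \emph{leg}, which carries an entry of $f$ or $g$, possibly conjugated. The side of each site is prescribed, and the sides alternate along a string.

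By the moment--cumulant formula, $\E|F|^{2r}$ is a sum over the partitions of the sites into blocks of size at least two, each block lying on one side. The \emph{value} of a partition is a sum over one unconstrained index per block. A block of size two, called a \emph{pair}, has weight $1$. A block of size $p\ge3$ has as weight a cumulant, bounded by $(Cp)^p$. Merging the sites of each block gives a multigraph without loops, and the value factorizes over its connected components.

Call a block \emph{irregular} if it has size at least three, if it is adjacent to a block of size at least three, or if it is joined to some block by an odd number of edges. A regular block is a pair, and it is joined to each of its neighbors by exactly two edges. Indeed, four edges between two pairs would form a component without legs.

\smallskip\noindent\emph{Components with no irregular block.}
Such a component is a path of double edges with two legs at each end; for $k=1$ it is a single pair. It therefore consists of two strings. Two given strings can form it in at most three ways: parallel, antiparallel, or each folded at its middle site. It has $k$ blocks and $2(k-1)$ edges. Bounding each edge by $n^{-1/2}$ and applying H\"older's inequality at the two ends, we bound its value by $\sigma^2$, where $\sigma=\|f\|_4\|g\|_4$.

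\smallskip\noindent\emph{Counting the other partitions.}
Consider a partition of $j\ge1$ given strings in which every component contains an irregular block. Let $m\geq1$ be the number of sites in irregular blocks. The regular blocks form paths of double edges, which we call \emph{chains}. Each chain is attached to an irregular block by a double edge, so there are at most $m$ chains. A chain carries at most two legs. Counting legs gives $2j\le2m+2m$, that is, $j\le2m$.

At a regular block with two neighbors, either both strings go straight through, or both turn back. A chain contains at most one turning block, since a string would otherwise be trapped between two of them. Call a block \emph{special} if it is irregular, is turning, or carries a leg. The special blocks contain at most $5m$ sites. Together with their neighbors they contain at most $25m$ sites.

These blocks determine the partition. To see this, suppose that a known block has adjacent sites whose blocks are still unknown. The known block is then not special, so it has two neighbors, and one of them is already known. Hence there are exactly two such sites, and they form the other neighbor. Repeating this step recovers all the blocks. There are thus at most $(kj)^{50m}$ partitions for a given $m$.

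\smallskip\noindent\emph{Bounding their values.}
Let $m_1$ be the number of sites in blocks of size at least three. Let $m_2$ be the number of \emph{odd bonds}, that is, of sets of two pairs joined by an odd number of edges. Then $m\le5m_1+4m_2$. There are at most $kj/2-m_1/6$ blocks, with $(k-1)j$ edges and $2j$ legs. Taking absolute values bounds the value by
\[(Ckj)^mL^{2j}\,n^{-j/2-m_1/6}.\]

We improve this bound using the odd bonds. A pair has at most four neighbors. We can therefore select at least $m_2/32$ odd bonds that are disjoint and not adjacent to each other. A pair has at most two incoming and two outgoing edges, so a triple bond contains both orientations. The product of the edges of an odd bond is thus $U_{il}$ or $\overline{U_{il}}$, divided by $n$ if the bond is triple. Once all other indices are fixed, the sum factorizes over the selected bonds. For each of them we use
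\[\Big|\sum_{i,l}\phi_iU_{il}\phi'_l\Big|\le n\|\phi\|_\infty\|\phi'\|_\infty,\]
which gains a factor $n^{-1/2}$ over the bound by absolute values. Since $m_1/6+m_2/64\ge m/256$, the partitions under consideration contribute in total at most
\[n^{-j/2}\sum_{m\ge1}\big(C(kj)^{51}L^4n^{-1/256}\big)^m\le n^{-j/2}.\]

The remaining $2r-j$ strings can be grouped two by two in at most $(2r)^{(2r-j)/2}$ ways. Hence
\[\E|F|^{2r}\le\sum_{j=0}^{2r}\binom{2r}j(6r\sigma^2)^{(2r-j)/2}n^{-j/2}=(\sqrt{6r}\,\sigma+n^{-1/2})^{2r}.\qedhere\]
\end{proof}

For a matrix $W$ of size $2n$, let $\|W\|_{[K]}$ be the largest norm of a submatrix with at most $K\sqrt n$ rows and at most $K\sqrt n$ columns.

\begin{lem}\label{sparse}
For every fixed $K$, $\|W\|_{[K]}\to0$ in probability in each of the following cases.
\begin{enumerate}
\item $W=M(ZM)^k$, where $k\ge1$ is fixed.
\item $W=MZ'M$, where $Z'$ is diagonal and its entries form a sequence of martingale differences bounded by $1$.
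\end{enumerate}
\end{lem}

\begin{proof}
Let $q=\lceil\log^2n\rceil$ and $r=\lceil2q\log(2n)\rceil$. Let $\mathcal X$ be the set of sums of $q$ vectors $\pm e_i$, all on the same side. It has at most $2(2n)^q$ elements. For $X,Y\in\mathcal X$, the $L^{2r}$ norm of $\langle X,WY\rangle$ is at most $C\sqrt r\,\|MX\|_4\|MY\|_4+n^{-1/2}$. In case (1) this is Lemma~\ref{moment} with $L=q$. In case (2) it follows from Azuma's inequality. By Markov's inequality and a union bound, with high probability
\begin{equation}\label{net}
|\langle X,WY\rangle|\le C\sqrt r\,\|MX\|_4\|MY\|_4+Cn^{-1/2}\qquad\text{for all }X,Y\in\mathcal X .
\end{equation}
Fix a matrix $W$ for which \eqref{net} holds.

It suffices to bound $\langle x,Wy\rangle$ for nonzero real vectors of norm at most one, each with at most $K\sqrt n$ nonzero coordinates lying on one side. Put $\ell=\|x\|_1\le Cn^{1/4}$. Let $X$ be the sum of $q$ independent vectors, each equal to $\mathrm{sgn}(x_i)e_i$ with probability $|x_i|/\ell$. Then $x=(\ell/q)\E X$. Every coordinate of $MX$ is a sum of $q$ independent terms bounded by $n^{-1/2}$, so that
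\[\E\|MX-\E MX\|_4^4\le Cq^2/n.\]
Moreover $\|Mx\|_4^4\le\|Mx\|_\infty^2\le\ell^2/n$. Hence $(\ell/q)\,\E\|MX\|_4\le Cq^{-1/2}$. Sample $Y$ from $y$ in the same way, independently, and average \eqref{net}. This gives
\[|\langle x,Wy\rangle|\le C\sqrt r/q+C/q^2,\]
which tends to zero.
\end{proof}

The first case of Lemma~\ref{sparse} gives a formula for the outliers created by added rows and columns. These may depend on $(\cA,\cB)$ in any way.

\begin{prop}\label{outlier}
Fix $K,\eps>0$. With high probability, the following statements hold for all $A'\subset\cA^c$ and $B'\subset\cB^c$ of size at most $K\sqrt n$. Write $\lambda_k^+=\lambda_k(\cA\cup A',\cB\cup B')$.
\begin{enumerate}
\item $\big|\max(\lambda_1^+,x_+)-\psi(\lambda_1(A',B'))\big|\le\eps$.
\item For every $k$, if $\lambda_k^+=1$ then $\lambda_k(A',B')\ge\theta_1-\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Any two orthogonal projections $P,Q$ decompose as an orthogonal sum of blocks of size one or two \cite{Hal}. On a block of size two both have rank one. If $\Tr PQ=\lambda$ on that block, then $(P-s)(Q-t)$ has trace $\lambda-s-t+2st$ and determinant $\theta_0^2$. On a block of size one, $(P-s)(Q-t)$ equals $\theta_1$ if $P=Q=1$, and is at most $st<\theta_0$ otherwise. Therefore, for $\theta>\theta_0$, the multiplicity of $\theta$ as an eigenvalue of $(P-s)(Q-t)$ equals that of $\psi(\theta)$ as an eigenvalue of $PQP$.

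Put
\[N=ZM,\qquad \Delta=\diag\Big(\frac{\one_{A'}}{\sqrt{s(1-s)}}\,,\frac{\one_{B'}}{\sqrt{t(1-t)}}\Big).\]
Take $P=\one_{\cA\cup A'}$ and $Q=U\one_{\cB\cup B'}U^*$. The first diagonal block of $(N+\Delta M)^2$ is $\theta_0^{-1}(P-s)(Q-t)$. Hence, for $w>1$,
\begin{equation}\label{mult}
\dim\ker(w-N-\Delta M)=\#\{k:\lambda_k^+=\psi(\theta_0w^2)\}.
\end{equation}

Fix a small $\delta>0$. Apply Lemma~\ref{moment} with $r=L=1$, $f=Me_i$ and $g=Me_l$. Summing over $i$ and $l$ gives $\E\Tr N^k(N^k)^*\le48n$ for $k=\lceil\log^2n\rceil$. So with high probability the spectral radius of $N$ is at most $1+\delta$. By the decomposition above, $N^2$ is an orthogonal sum of blocks of size at most two and of bounded norm. Putting these blocks in triangular form, we get
\begin{equation}\label{powers}
\|N^k\|\le Ck(1+\delta)^k\qquad\text{for all }k\ge1 .
\end{equation}

For $w\ge1+2\delta$, consider the Hermitian matrix
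\[T(w)=w\,\Delta^{1/2}M(w-N)^{-1}\Delta^{1/2}=S+\sum_{k\ge1}w^{-k}\Delta^{1/2}MN^k\Delta^{1/2},\]
where $S=\Delta^{1/2}M\Delta^{1/2}$. The left side of \eqref{mult} equals $\dim\ker(w-T(w))$. The nonzero eigenvalues of $S$ are the nonzero numbers $\pm\sqrt{\lambda_k(A',B')/\theta_0}$. We bound the tail of the series by \eqref{powers} and its first terms by Lemma~\ref{sparse}(1). With high probability,
\[\|T(w)-S\|\le\delta\qquad\text{for all }w\ge1+2\delta\text{ and all admissible }A',B'.\]

Suppose that $\psi(\theta_0w^2)$, with $w\ge1+2\delta$, occurs $k$ times among the $\lambda_i^+$. Then $S$ has at least $k$ eigenvalues in $[w-\delta,w+\delta]$. For small $\delta$, this proves (2) and the upper bound on $\lambda_1^+$ in (1).

Conversely, suppose that $\|S\|\ge1+3\delta$. The top eigenvalue of $T(w)-w$ is continuous in $w$. It is nonnegative at $w=\|S\|-\delta$ and nonpositive at $w=\|S\|+\delta$, so it vanishes in between. Hence $\lambda_1^+\ge\psi(\theta_0(\|S\|-\delta)^2)$. If instead $\|S\|<1+3\delta$, then $\psi(\lambda_1(A',B'))\le x_++C\delta$. This proves the lower bound in (1).
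\end{proof}

We now reveal $R_1,\dots,R_n,C_1,\dots,C_n$ in this order. The second case of Lemma~\ref{sparse} allows us to replace random sets by their conditional probabilities.

\begin{lem}\label{drift}
Let $A',B'$ be adapted random sets. Let $a_i$ be the conditional probability, given the past, that $i\in A'$, and define $b_j$ likewise for $B'$. Fix $K,\eps>0$. With high probability, if $a$ and $b$ each have at most $K\sqrt n$ nonzero entries, then $|\lambda_k(A',B')-\mu_k(a,b)|\le\eps$ for all $k$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{sparse}(2) to $Z'=\diag(\one_{A'}-a,\one_{B'}-b)$. The set $A'$ is contained in the support of $a$, so
\[\one_{A'}U\one_{B'}U^*\one_{A'}=\one_{A'}UbU^*\one_{A'}+o(1)\]
in norm. The matrix on the right has the same eigenvalues as $b^{1/2}U^*\one_{A'}Ub^{1/2}$. This is in turn $b^{1/2}U^*aUb^{1/2}+o(1)$. Weyl's inequality ends the proof.
\end{proof}

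Let $E_n$ be an event of positive probability determined by $(\cA,\cB)$. We realize the conditional law of $(\cA,\cB)$ given $E_n$ by sets $(\widetilde A,\widetilde B)$, as follows. Let $p_i$ be the probability under that law that row $i$ is selected, given the choices already made. Put $i$ in $\widetilde A$ if $R_i\le p_i$. Then treat the columns in the same way, with probabilities $q_j$. Define the random profile
\[a_i=(p_i-s)_+,\qquad b_j=(q_j-t)_+.\]
The conditional law has relative entropy $-\log\P(E_n)$. The chain rule for relative entropy therefore gives
\begin{equation}\label{chain}
\E\Ent(a,b)\le-\log\P(E_n).
\end{equation}
The following proposition is the core of the argument.

\begin{prop}\label{key}
For all $K,\eps>0$ there is $\eta>0$ such that the following holds with high probability. If $\Ent(a,b)\le K\sqrt n$, and if $A^+,B^+$ are obtained by adding at most $\eta\sqrt n$ elements to each of $\widetilde A,\widetilde B$, then:
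\begin{enumerate}
\item $\lambda_1(A^+,B^+)\le\psi(\mu_1(a,b))+\eps$;
\item for every $k$, if $\lambda_k(A^+,B^+)=1$ then $\mu_k(a,b)\ge\theta_1-\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\delta>0$ with $s+t+2\delta<1$, so small that replacing $(s,t)$ by $(s+\delta,t+\delta)$ changes $\theta_1$, and $\psi$ on $[0,1]$, by at most $\eps/4$. Let
\[A^0=\{i:R_i\le s+\delta\},\qquad B^0=\{j:C_j\le t+\delta\}.\]
The sets $A'=\widetilde A\setminus A^0$ and $B'=\widetilde B\setminus B^0$ have conditional probabilities $(a_i-\delta)_+$ and $(b_j-\delta)_+$. When $\Ent(a,b)\le K\sqrt n$, each of these two vectors has at most $K'\sqrt n$ nonzero entries, where $K'=K/(2\delta^2)$. By Lemma~\ref{drift} and the monotonicity of $\mu_k$, with high probability
\[\lambda_k(A',B')\le\mu_k(a,b)+\eps/8\qquad\text{for all }k.\]

Put $A''=A^+\setminus A^0$ and $B''=B^+\setminus B^0$. The matrix $U_{A'',B''}$ has at most $2\eta(K'+\eta)n$ entries outside $U_{A',B'}$. Their squared moduli add up to at most $2\eta(K'+\eta)$. For small $\eta$ it follows that $\lambda_k(A'',B'')\le\mu_k(a,b)+\eps/4$.

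Finally, $A^+\subset A^0\cup A''$ and $B^+\subset B^0\cup B''$. Both claims now follow from Proposition~\ref{outlier}, applied to $(A^0,B^0)$ with parameters $(s+\delta,t+\delta)$ and accuracy $\eps/4$.
\end{proof}

\subsection{Proofs of Theorems~\ref{var} and~\ref{univ}}

\subsubsection{Proof of Theorem~\ref{var}}
For (1), take $E_n=\{\lambda_1\ge\psi(\theta)\}$ and $\eps<\psi(\theta)-\psi(\theta')$. By Proposition~\ref{key}(1), with high probability either $\Ent(a,b)>K\sqrt n$ or $\mu_1(a,b)\ge\theta'$. In both cases
\[\Ent(a,b)\ge\sqrt n\,\min(\Phi_n(\theta'),K).\]
We conclude by \eqref{chain}.

For (2), let $(a,b)$ be a deterministic minimizer for $\Phi_n(\theta'')$, and let $2\delta<\theta''-\theta$. The vectors $a'=(a-\delta)_+$ and $b'=(b-\delta)_+$ have $O(\sqrt n)$ nonzero entries, and $\mu_1(a',b')\ge\theta''-2\delta>\theta$. Put
\[A'=\{i:s<R_i\le s+a'_i\},\qquad B'=\{j:t<C_j\le t+b'_j\}.\]
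By Lemma~\ref{drift} and Proposition~\ref{outlier}(1), $\lambda_1(\cA\cup A',\cB\cup B')\ge\psi(\theta)$ with high probability. The law $\nu$ of $(\cA\cup A',\cB\cup B')$ has relative entropy $\Ent(a',b')\le\sqrt n\,\Phi_n(\theta'')$ with respect to that of $(\cA,\cB)$. The entropy inequality
\[-\log\P(E_n)\le\frac{\Ent(a',b')+\log2}{\nu(E_n)}\]
ends the proof. \qed

\subsubsection{Proof of Theorem~\ref{univ}}
The Araki--Lieb--Thirring inequality \cite{Ara} states that $\Tr(X^{1/2}YX^{1/2})^r\le\Tr X^rY^r$ for positive semidefinite $X,Y$ and $r\ge1$. As $U$ is flat, every profile satisfies, for $r\ge2$,
\[k\,\mu_k(a,b)^r\le\Tr\big(a^rUb^rU^*\big)=\frac1n\sum_ia_i^r\sum_jb_j^r\le\frac{\Ent(a,b)^2}{4n\,\gamma_r(s)\gamma_r(t)}\,.\]
In other words,
\begin{equation}\label{ALT}
\mu_k(a,b)\ge\theta\quad\Longrightarrow\quad\Ent(a,b)\ge I(\theta)\sqrt{kn}.
\end{equation}
In particular $\Phi_n\ge I$. The first bound follows from Theorem~\ref{var}(1) and the left continuity of $I$.

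For the second bound, take $E_n=\{\lambda_k=1\}$. By Proposition~\ref{key}(2) with $K$ large, and by \eqref{ALT}, we have $\Ent(a,b)\ge I(\theta_1-\eps)\sqrt{kn}$ with high probability. Apply \eqref{chain} and let $\eps\to0$. \qed

\subsection{Proof of Theorem~\ref{rate}}

(1) The group $G$ has a subgroup $H$ of index $d$, and then $|H^\perp|=d$. The profile $(a\one_{H^\perp},b\one_H)$ satisfies $\mu_1=ab=\theta$. Its entropy is
\[d\,h_s(a)+\frac nd\,h_t(b)=(J(\theta)+o(1))\sqrt n.\]
If $\theta<\theta_1$, we increase $a$ or $b$ by an arbitrarily small amount and apply Theorem~\ref{var}(2). If $\theta=\theta_1$, we use the event that the comb $(H^\perp,H)$ is selected.

\smallskip
(2) We first show that, for $r\ge2$, any critical point $a_0\in(0,1-s)$ of $h_s(a)/a^r$ is its unique minimizer. Let $\gamma$ be the critical value. The function $\phi(a)=h_s(a)-\gamma a^r$ has double zeros at $0$ and $a_0$. Its second derivative vanishes where the strictly log-concave function $(s+a)(1-s-a)a^{r-2}$ takes a prescribed value, hence at most twice in $(0,1-s)$. By Rolle's theorem both zeros of $\phi''$ lie in $(0,a_0)$, and $\phi$ has no further zero. Since $\phi''\to+\infty$ at $1-s$, we get $\phi''>0$ on $[a_0,1-s)$. Hence $\phi>0$ except at $0$ and $a_0$, as claimed.

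For $r>2$ the ratio $h_s(a)/a^r$ blows up at $0$ and has slope $+\infty$ at $1-s$. It therefore has a unique minimizer $a_s(r)$, which is continuous in $r$ and tends to $1-s$ as $r\to\infty$. For $r=2$ and $s<1/2$, the point $1-2s$ is critical; this is the equality case of the Kearns--Saul inequality \cite{KS}. For $r=2$ and $s\ge1/2$, the ratio is strictly increasing because $h_s''$ is. Any positive limit point of $a_s(r)$ as $r\downarrow2$ minimizes $h_s(a)/a^2$. Thus $\limsup_{r\downarrow2}a_s(r)\le(1-2s)_+$.

It follows that every $\theta\in(\theta_*,\theta_1)$ equals $a_s(r)a_t(r)$ for some $r>2$. For this $r$,
\[I(\theta)\ge2\sqrt{\gamma_r(s)\gamma_r(t)\theta^r}=2\sqrt{h_s(a_s(r))\,h_t(a_t(r))}\ge J(\theta).\]
The case $\theta=\theta_*>0$ is the same with $r=2$, and the case $\theta=\theta_1$ was noted in Section 2. When $s=t$, this argument also shows that $a=b=\sqrt\theta$ is a minimizer in $J(\theta)$.

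\smallskip
(3) The upper bound on the probability is in Theorem~\ref{univ}. For the lower bound, put $x=\psi(\theta)<1$. Let $f$ be the normalized indicator of an interval of $m=\lceil\sqrt n\rceil$ columns. We have $|Uf(i)|^2\le n/(4mi^2)$ for $0<|i|\le n/2$. With $L=\lceil\sqrt n/(1-x)\rceil$, the rows $|i|\le L$ carry mass at least $x$. These rows and columns are all selected with probability $s^{2L+1}t^m$. \qed

\subsection{Proof of Theorem~\ref{exact}}

\subsubsection{Rigidity of combs}
The following lemma is deterministic.

\begin{lem}\label{rigid}
Let $U$ be a sequence of Fourier matrices and let $K<4/3$. Suppose that $A\subset\widehat G$ and $B\subset G$ satisfy $|A||B|\le Kn$ and $\lambda_1(A,B)\to1$. Then there are combs $(Y,X)$ with $|Y\setminus A|=o(|Y|)$ and $|X\setminus B|=o(|X|)$.
\end{lem}

\begin{proof}
We say that a unit vector is \emph{concentrated} on a set if its mass outside this set tends to zero. All errors below are uniform in $x\in G$. The squared Frobenius norm of $U_{A',B'}$ is $|A'||B'|/n$. This gives the inequality of Donoho and Stark: if $k$ orthonormal vectors are concentrated on $B'$ and their transforms are concentrated on $A'$, then
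\begin{equation}\label{DSineq}
|A'||B'|\ge(k-o(1))\,n .
\end{equation}

Let $f$ be a top right singular vector of $U_{A,B}$, of norm one. It is supported in $B$, and $Uf$ is concentrated on $A$. The identity $\lambda_1(A,B)f=\one_BU^*\one_AUf$ gives $\|f\|_\infty^2\le(1+o(1))|A|/n$. Let $\tau_x$ be the translation by $x$, and put $\varphi(x)=\langle\tau_xf,f\rangle$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
\sum_x|\varphi(x)|^2=n\|Uf\|_4^4\ge(1-o(1))\frac n{|A|}\ge(1-o(1))\frac{|B|}K\,.
\end{equation}
Also $\sum_x|\varphi(x)|\le\|f\|_1^2\le|B|$.

Suppose that $f$ is concentrated on a set $B'$ with $|B'|\le(1+o(1))|B|$. We claim that
\begin{equation}\label{shift}
|B'\cup(B'+x)|\le\tfrac32|B'|\quad\Longrightarrow\quad|\varphi(x)|=1-o(1).
\end{equation}
Otherwise, orthonormalizing $f$ and $\tau_xf$ would contradict \eqref{DSineq} with $k=2$, because $\frac32K<2$.

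\smallskip\noindent\emph{A subgroup.}
Let $H=\{x:|B\cap(B+x)|\ge|B|/2\}$. If $x,y\in H$, then by \eqref{shift} both $\tau_xf$ and $\tau_yf$ are within $o(1)$ of multiples of $f$. So is $\tau_{x-y}f$, and therefore $f$ is concentrated on $B\cap(B+x-y)$. By \eqref{DSineq} with $k=1$, this set has size at least $(1/K-o(1))|B|>|B|/2$. Thus $H$ is a subgroup for large $n$.

For $x\notin H$ and large $n$ we have $|\varphi(x)|\le\|f\|_\infty^2|B|/2\le2/3$. Hence $\sum_x|\varphi(x)|^2\le\frac23|B|+\frac13|H|$. Comparing with \eqref{energy} gives
\[|H|\ge\big(3/K-2-o(1)\big)|B|,\qquad\text{where } 3/K-2>1/4 .\]

\smallskip\noindent\emph{A single coset.}
By \eqref{shift}, $|f|$ is within $o(1)$ of its average over the translations by $H$. This average is constant on cosets and is concentrated on $B$. Hence $f$ is concentrated on a union $B'$ of cosets $X_1,\dots,X_j$ of $H$, each satisfying $|X_i\setminus B|=o(|H|)$. The lower bound on $|H|$ forces $j\le3$.

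Suppose that $j=2$, or that $j=3$ and two of the six differences $X_i-X_l$ coincide. Then some $x\notin H$ satisfies $|B'\cup(B'+x)|\le\frac32|B'|$. This contradicts \eqref{shift}, since $|\varphi(x)|\le2/3$.

Suppose that $j=3$ and the six differences are distinct. Let $w_i=\|f\one_{X_i}\|$, and let $\varphi'$ be the autocorrelation of $f\one_{B'}$. Then
\[\sum_x|\varphi'(x)|^2\le|H|\Big(1+\sum_{i\ne l}w_i^2w_l^2\Big)\le\tfrac53|H|\le\big(\tfrac59+o(1)\big)|B| .\]
But \eqref{energy} also holds for $\varphi'$, because the transform of $f\one_{B'}$ is concentrated on $A$. As $1/K>3/4$, this is a contradiction. So $j=1$, and we put $X=X_1$.

\smallskip\noindent\emph{The dual coset.}
Summing over the cosets $Y$ of $H^\perp$, we have
\[\sum_Y\|\one_YUf\|_2^4=\frac1{|H|}\sum_{x\in H}|\varphi(x)|^2\longrightarrow1 .\]
So $Uf$ is concentrated on a single coset $Y$, hence on $Y\cap A$. Finally, \eqref{DSineq} gives $|Y\cap A|\ge(1-o(1))n/|X|=(1-o(1))|Y|$.
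\end{proof}

\subsubsection{Failure without a comb}
Let $E_n=\{\lambda_1=1,\ \cN=0\}$. We prove that
\begin{equation}\label{nocomb}
\P(E_n)\le\exp\Big(-\big(4/\sqrt3-o(1)\big)\sqrt{\alpha\beta n}\Big).
\end{equation}
The idea is that the conditioned sets must contain most of a comb. Completing this comb costs almost nothing and produces a second independent vector, which is too unlikely.

Suppose that \eqref{nocomb} is false. Then, along a subsequence, $-\log\P(E_n)\le K_0\sqrt n$ for some constant $K_0<4\sqrt{\alpha\beta/3}$. Choose $K$ with $K_0<K<4\sqrt{\alpha\beta/3}$. Since $\sqrt2\,I(\theta_1)=2\sqrt{2\alpha\beta}>K$, we can fix $\eps>0$ such that
\begin{equation}\label{gap}
\sqrt2\,I(\theta_1-\eps)>K .
\end{equation}
Let $\eta$ be given by Proposition~\ref{key}, and construct $\widetilde A,\widetilde B,a,b$ from $E_n$. By \eqref{chain}, the event $\{\Ent(a,b)\le K\sqrt n\}$ has probability at least $1-K_0/K$.

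We use Proposition~\ref{key}(2) with $k=1$ and a diagonal argument. There is a deterministic sequence $\eps_n\to0$ such that, on this event and outside a set of vanishing probability,
\[\mu_1(a,b)\ge(1-\eps_n^2)\,\theta_1.\]
Define
\[A_1=\{i:a_i\ge(1-\eps_n)(1-s)\},\qquad B_1=\{j:b_j\ge(1-\eps_n)(1-t)\}.\]
Given the past, a row of $A_1$ misses $\widetilde A$ with probability at most $\eps_n$, and likewise for columns. Hence
\[\E\big(|A_1\setminus\widetilde A|+|B_1\setminus\widetilde B|\big)\le C\eps_n\,\E\Ent(a,b)=o(\sqrt n).\]
For each large $n$ we can therefore fix a realization with the following four properties:
\begin{itemize}
\item $\Ent(a,b)\le K\sqrt n$;
\item $\mu_1(a,b)\ge(1-\eps_n^2)\theta_1$;
\item $|A_1\setminus\widetilde A|+|B_1\setminus\widetilde B|\le\eta\sqrt n/2$;
\item the conclusion of Proposition~\ref{key} holds for $K,\eps,\eta$.
\end{itemize}

Let $u,v$ be top left and right singular vectors of $a^{1/2}Ub^{1/2}$, of norm one. By the second property, $\sum_ia_i|u_i|^2\ge(1-\eps_n^2)(1-s)$. So $u$ has mass at most $\eps_n$ outside $A_1$, and likewise $v$ outside $B_1$. It follows that $\lambda_1(A_1,B_1)\to1$. By the first property, $\alpha|A_1|+\beta|B_1|\le(K+o(1))\sqrt n$. Therefore
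\[|A_1||B_1|\le\Big(\frac{K^2}{4\alpha\beta}+o(1)\Big)n,\qquad\text{where }\frac{K^2}{4\alpha\beta}<\frac43\,.\]

Lemma~\ref{rigid} provides a comb $(Y,X)$ with $|Y\setminus A_1|+|X\setminus B_1|=o(\sqrt n)$. By the third property, the sets $A^+=\widetilde A\cup Y$ and $B^+=\widetilde B\cup X$ each have at most $\eta\sqrt n$ new elements. The pair $(\widetilde A,\widetilde B)$ supports a nonzero vector and its transform, but it contains no comb. That vector is therefore not proportional to the vector of the comb $(Y,X)$. Hence $\lambda_2(A^+,B^+)=1$.

The fourth property now gives $\mu_2(a,b)\ge\theta_1-\eps$. By \eqref{ALT} and \eqref{gap} we get $\Ent(a,b)>K\sqrt n$, a contradiction. This proves \eqref{nocomb}.

\subsubsection{End of the proof}
Every subgroup of $G$ is generated by at most $\log_2n$ elements. The total number of combs is thus at most $n^{1+\log_2n}=e^{o(\sqrt n)}$. Two distinct combs give independent vectors, so $\cN\ge2$ implies $\lambda_2=1$. By Theorem~\ref{univ},
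\begin{equation}\label{two}
\E\big[\cN\,\one_{\cN\ge2}\big]\le e^{o(\sqrt n)}\,\P(\lambda_2=1)\le\exp\Big(-\big(2\sqrt2-o(1)\big)\sqrt{\alpha\beta n}\Big).
\end{equation}
We have $\P(\lambda_1=1)=\P(\cN\ge1)+\P(E_n)$ and $2\sqrt2>4/\sqrt3$. So (1) follows from \eqref{nocomb} and \eqref{two}.

Under the assumption of (2), a subgroup of index $d$ gives
\[\E\,\cN\ge e^{-\alpha d-\beta n/d}\ge\exp\big(-(\rho+\rho^{-1})\sqrt{\alpha\beta n}\big).\]
Since $\rho+\rho^{-1}<4/\sqrt3$, the bounds \eqref{nocomb} and \eqref{two} are exponentially smaller than $\E\,\cN$. This proves (2). For $n=2^m$ one can take $\rho=\sqrt2$.

For (3), choose subgroups $H_0\subset H_1$ of orders $3^m$ and $3^{m+1}$, and take $y\in H_1\setminus H_0$. The vector $\one_{H_0}-\one_{y+H_0}$ has a support of size $2\cdot3^m$. Its transform has support $H_0^\perp\setminus H_1^\perp$, of the same size. Both supports are selected with probability
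\[s^{4\cdot3^m}=\exp\big(-(4/\sqrt3)\,\alpha\sqrt n\big).\]
This vector is not a multiple of the vector of a comb, since the sizes of the two supports do not multiply to $n$. On this event, either $E_n$ occurs or $\lambda_2=1$. Together with \eqref{two}, this gives $\P(\lambda_1=1)-\E\,\cN\ge\frac12s^{4\cdot3^m}$ for large $n$. \qed

\section{About the remaining cases and two open problems}

The arithmetic assumptions cannot simply be dropped. If $n$ is prime, then $\lambda_1=1$ if and only if $|\cA|+|\cB|>n$, by \cite{Tao}. This event has probability at most $e^{-cn}$. On the other hand, by Theorem~\ref{rate}(3), every level strictly between $x_+$ and $1$ is still exceeded with probability $e^{-\Theta(\sqrt n)}$. We do not know the rate in the prime case.

\subsection{Levels below $\theta_*$}
For $\theta_0<\theta<\theta_*$, Theorem~\ref{var} still applies, but we have not solved the variational problem. Under the divisor condition of Theorem~\ref{rate}, we only prove that the rate lies between $I(\theta)$ and $J(\theta)$. A better profile than a comb would have to be of a different shape.

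\medskip\noindent{\bf Problem 1.} Is $J(\theta)$ the rate for all $\theta\in(\theta_0,\theta_1]$, for Fourier matrices of order $6^m$?

\subsection{Square truncations}
Our proof uses the gap between the edge $x_+$ and $1$. This gap closes when $s+t=1$, which is the situation that arises in the invertibility of square truncations. Theorem~\ref{exact} suggests that combs remain the only likely obstruction there.

\medskip\noindent{\bf Problem 2.} Let $U$ be the DFT of size $n=2^m$. Let $A$ and $B$ be independent uniform subsets of size $n/2$. Is the probability that $U_{A,B}$ is singular equivalent to the probability that $(A^c,B)$ or $(A,B^c)$ contains a comb?

\end{document}
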